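\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\Grp}{\mathcal{G}}
\newcommand{\Piv}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\numberwithin{equation}{section}

\begin{document}

\title[Stationarity for a structured Jacobi-type algorithm]{A short proof of stationarity for a structure-preserving Jacobi-type algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Begovi\'{c} Kova\v{c} proposed a Jacobi-type algorithm for approximating a Hamiltonian, skew-Hamiltonian, per-Hermitian, or perskew-Hermitian matrix $A$ of order $2n$ by a normal matrix of the same class. The algorithm uses optimal rotation angles and skips the pivot pairs that fail a gradient test. We give a short proof, common to the four classes, of her theorem that all accumulation points of the iteration are stationary points of the objective function. The proof also shows that the squared norms of the gradients, one for each performed rotation, have sum at most $4n(2n-1)\|A\|_F^4$.
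\end{abstract}

\maketitle

\section{Introduction}

Approximation of a square matrix by a normal matrix in the Frobenius norm is a classical nearness problem, treated by Gabriel~\cite{Gabriel} and Ruhe~\cite{Ruhe} and surveyed by Higham~\cite{Higham}. Its link with Jacobi-type methods is the following result of Causey~\cite{Causey}, see also~\cite[Theorem~5.2]{Higham}. Here $\diag(M)$ is the diagonal part of $M$.

\begin{Theorem}\label{tm:classical}
The normal matrices closest to a complex square matrix $A$ are exactly the matrices $U\diag(U^HAU)U^H$, where $U$ maximizes $\|\diag(U^HAU)\|_F$ over the unitary group.
\end{Theorem}

Begovi\'{c} Kova\v{c}~\cite{BK} studied the version of this problem in which the approximation has to keep a structure of $A$. To describe her four structures at once, let $S$ be one of the $2n\times2n$ matrices
$$J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad F=\begin{bmatrix}e_{2n}&\cdots&e_2&e_1\end{bmatrix},$$
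let $\varepsilon=\pm1$, and put
$$\Str=\{A\in\mathbb{C}^{2n\times2n} \mid S^HAS=\varepsilon A^H\},\qquad
\Grp=\{Z\in\mathbb{C}^{2n\times2n} \mid Z^HZ=I,\ ZS=SZ\}.$$
The usual names of these sets are listed in Table~\ref{table:structures}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$S$ & $\Str$ for $\varepsilon=-1$ & $\Str$ for $\varepsilon=1$ & $\Grp$\\
\hline\hline
$J$ & Hamiltonian & skew-Hamiltonian & unitary symplectic\\
$F$ & perskew-Hermitian & per-Hermitian & unitary perplectic\\
\hline
\end{tabular}
\smallskip
\caption{The structures and their transformation groups}\label{table:structures}
\end{table}

In both cases $S$ is a signed permutation matrix with $S^2=\pm I$. We write $Se_i=\pm e_{i'}$. Then $(i')'=i$, and for $i\leq n$ we have $i'=n+i$ if $S=J$ and $i'=2n+1-i$ if $S=F$. Note that
\begin{equation}\label{eq:diag}
\diag(S^HMS)=S^H\diag(M)S\qquad\text{for every } M.
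\end{equation}

For $A\in\Str$, the algorithm from~\cite{BK} seeks a maximum of
\begin{equation}\label{eq:f}
f(Z)=\|\diag(Z^HAZ)\|_F^2,\qquad Z\in\Grp.
\end{equation}
It visits the pivot pairs cyclically, skips those that fail a gradient test, and applies an optimal rotation at each of the others. The main result~\cite[Theorem~4.1]{BK} says that all accumulation points of this iteration are stationary points of $f$. Its proof adapts the method of Ishteva, Absil, and Van Dooren~\cite{IAV}. It computes the gradient, examines three types of rotations, derives a local ascent estimate from a Taylor expansion, and concludes by contradiction. For the full unitary group, Usevich, Li, and Comon~\cite[Proposition~5.5]{ULC} obtained stationarity together with a rate. They rely on the framework of~\cite{BAC}, in which a Lipschitz-type bound gives an ascent estimate that is then summed over the steps.

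We keep this standard summation, but obtain the ascent estimate directly from $\sin^2\theta=(1-\cos\theta)(1+\cos\theta)$. As a function of the rotation angle, the objective is a sinusoid $h$ with period $\pi/2$, and so
$$h'(0)^2=16\,\bigl(\max h-h(0)\bigr)\bigl(h(0)-\min h\bigr).$$
The first bracket is at most the gain of the step, and the second is at most the current value of $f$. Therefore the squared gradients are bounded by the terms of a telescoping series. No formula for the gradient, bound on second derivatives, or local argument is needed.

The sinusoidal form itself is known, see Cardoso and Souloumiac~\cite{CS} and~\cite[Example~4.5]{ULC}. The closest use of it that we know is due to Li, Usevich, and Comon~\cite[Lemmas~5.8 and~5.9]{LUC}. For real symmetric problems they use an exact formula to compare the gain with the length of the step, while they take stationarity from~\cite{IAV}.

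Section~\ref{sec:analogue} explains which nearness problem is solved by the maximizers of $f$. It is not used afterwards. Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:convergence} contains the whole convergence proof.

\section{Structured analogue of Theorem~\ref{tm:classical}}\label{sec:analogue}

Let $L=\{\lambda\in\mathbb{C}\mid\lambda=\varepsilon\bar\lambda\}$. This is the imaginary axis for $\varepsilon=-1$ and the real axis for $\varepsilon=1$. Denote by $\N_0$ the set of normal matrices in $\Str$ with no eigenvalue on $L$, and by $\overline{\N_0}$ its closure. The diagonalization in the next lemma is known~\cite[Lemmas~2.2 and~2.6]{BK}, see also~\cite{BFS}. We apply the eigenvector construction from~\cite[Lemma~2.6]{BK} to all four structures.

\begin{Lemma}\label{lemma:closure}
We have $\overline{\N_0}=\{ZDZ^H\mid Z\in\Grp,\ D\in\Str\text{ diagonal}\}$.
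\end{Lemma}

\begin{proof}
Let $N\in\N_0$ and $Nv=\lambda v$. By normality $N^Hv=\bar\lambda v$, so $NSv=\varepsilon SN^Hv=\varepsilon\bar\lambda Sv$. Thus $S$ interchanges the two mutually orthogonal spectral subspaces that belong to the two sides of $L$, and each has dimension $n$. Take an orthonormal basis $v_1,\ldots,v_n$ of eigenvectors in one of them, and define $Z$ by $Ze_i=v_i$ and $ZSe_i=Sv_i$ for $i\leq n$. Then $Z$ is unitary, and it commutes with $S$ because $S^2=\pm I$. The matrix $Z^HNZ$ is diagonal and lies in $\Str$.

Hence the set on the right contains $\N_0$, and it is closed because $\Grp$ is compact. Conversely, a diagonal $D\in\Str$ is constrained only by $d_{i'i'}=\varepsilon\bar d_{ii}$. An arbitrarily small change within $\Str$ moves its diagonal entries off $L$, so $ZDZ^H\in\overline{\N_0}$.
\end{proof}

The following is a version of~\cite[Theorems~2.4, 2.5, 2.7, and~2.8]{BK} in which the set of competing matrices is made explicit.

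\begin{Theorem}\label{tm:analogue}
Let $A\in\Str$ and $N=ZDZ^H$, with $Z\in\Grp$ and $D\in\Str$ diagonal. Then $N$ is closest to $A$ in $\overline{\N_0}$ if and only if
\begin{itemize}
\item[(a)] $Z$ maximizes $f$ over $\Grp$, and
\item[(b)] $D=\diag(Z^HAZ)$.
\end{itemize}
If $N\in\N_0$, the same holds with $\N_0$ in place of $\overline{\N_0}$.
\end{Theorem}

\begin{proof}
Separating the diagonal of $Z^HAZ-D$ from its other entries gives
$$\|A-ZDZ^H\|_F^2=\|A\|_F^2-f(Z)+\|\diag(Z^HAZ)-D\|_F^2.$$
By~\eqref{eq:diag}, $\diag(Z^HAZ)\in\Str$. Hence the right-hand side is minimal over all pairs $(Z,D)$ exactly when (a) and (b) hold. Lemma~\ref{lemma:closure} gives the first assertion. The second follows because a set and its closure have the same distance from $A$.
\end{proof}

\begin{Remark}
One cannot replace $\overline{\N_0}$ by the set of all normal matrices in $\Str$. Take $n=1$, $0<t<1$, and the Hamiltonian matrix $A=J+D$ with $D=\left[\begin{smallmatrix}t&0\\0&-t\end{smallmatrix}\right]$. Since $Z^HJZ=J$ on $\Grp$, conditions (a) and (b) hold for $Z=I$. Yet $J$ is normal and Hamiltonian, and $\|A-J\|_F=\sqrt2\,t<\sqrt2=\|A-D\|_F$.
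\end{Remark}

\section{The Jacobi-type algorithm}\label{sec:algorithm}

We restate the algorithm from~\cite[Section~3]{BK} in a notation that covers both groups.

\subsection{Structure-preserving rotations}

The $n^2$ pivot pairs form the set
$$\Piv=\bigl\{(i,j)\mid 1\leq i<j\leq2n,\ i=\min\{i,j,i',j'\}\bigr\}.$$
For $(i,j)\in\Piv$, let $G$ be the identity matrix of order $2n$ with the Givens block
\begin{equation}\label{eq:givens}
\begin{bmatrix}\cos\phi&-e^{\imath\alpha}\sin\phi\\ e^{-\imath\alpha}\sin\phi&\cos\phi\end{bmatrix}
\end{equation}
placed in rows and columns $i,j$. Define
\begin{equation}\label{eq:R}
R(i,j,\phi,\alpha)=\begin{cases}G,& j=i',\\ G\cdot SGS^H,& j\neq i'.\end{cases}
\end{equation}
If $j\neq i'$, every real phase $\alpha$ is called \emph{admissible}. If $j=i'$, the only admissible phase is $\alpha=0$ for $S=J$ and $\alpha=-\pi/2$ for $S=F$. These are the rotations (3.5)--(3.7) and (3.9)--(3.11) of~\cite{BK}.

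They belong to $\Grp$. Indeed, for $j=i'$ the block~\eqref{eq:givens} is a linear combination of $I_2$ and the corresponding block of $S$. For $j\neq i'$ the two factors in~\eqref{eq:R} act on disjoint pairs of coordinates, and conjugation by $S$ interchanges them. The second factor has the block~\eqref{eq:givens}, with phase $\alpha$ or $\alpha+\pi$, in rows and columns $i',j'$.

\subsection{Algorithm}

We regard $\Grp$ as a real submanifold of $\mathbb{C}^{2n\times2n}$ with the inner product $\langle X,Y\rangle=\re\tr(X^HY)$. The gradient $\grad f(Z)$ is the tangent vector at $Z$ such that
\begin{equation}\label{eq:grad}
\frac{d}{dt}f(\gamma(t))\Big|_{t=0}=\langle\grad f(Z),\dot\gamma(0)\rangle
\end{equation}
for all smooth curves $\gamma$ in $\Grp$ with $\gamma(0)=Z$. It is continuous in $Z$ because $f$ is smooth. The point $Z$ is \emph{stationary} if $\grad f(Z)=0$.

Let $\dot R$ denote the derivative of $R$ with respect to $\phi$. A pair $(i,j)\in\Piv$ \emph{passes the test} at $Z$ if, for some admissible $\alpha$,
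\begin{equation}\label{eq:test}
|\langle\grad f(Z),Z\dot R(i,j,0,\alpha)\rangle|\geq\eta\,\|\grad f(Z)\|_F,\qquad\eta=\frac{2}{\sqrt{4n^2-2n}}.
\end{equation}
In~\cite[Section~3.2]{BK} this test, with the same constant, is imposed in the text that follows the pseudocode. We write it into the pseudocode.

\begin{Algorithm}\label{agm:jacobi}
Structure-preserving Jacobi-type algorithm~\cite{BK}.
\begin{algorithmic}
\State \textbf{Input:} $A\in\Str$ and any ordering of $\Piv$.
\State $k=0$, $Z_0=I$
\Loop
\For{$(i,j)\in\Piv$, in the given order,}
\If{$(i,j)$ passes the test~\eqref{eq:test} at $Z_k$}
\State Choose $\phi_k$ and an admissible $\alpha_k$ that maximize $f(Z_kR(i,j,\phi,\alpha))$.
\State $Z_{k+1}=Z_kR(i,j,\phi_k,\alpha_k)$
\State $k=k+1$
\EndIf
\EndFor
\EndLoop
\end{algorithmic}
\end{Algorithm}

The index $k$ counts the performed rotations. A maximizing pair of angles exists by continuity and periodicity. If there are several, any of them may be taken. Their computation is discussed in~\cite[Section~3.3]{BK} and plays no role below.

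\section{Convergence of Algorithm~\ref{agm:jacobi}}\label{sec:convergence}

We prove~\cite[Theorem~4.1]{BK} in the following quantitative form.

\begin{Theorem}\label{tm:main}
Let $A\in\mathbb{C}^{2n\times2n}$ be Hamiltonian, skew-Hamiltonian, per-Hermitian, or perskew-Hermitian. For any ordering of the pivot pairs, Algorithm~\ref{agm:jacobi} generates an infinite sequence $(Z_k,\ k\geq0)$, and
\begin{equation}\label{eq:sum}
\sum_{k=0}^{\infty}\|\grad f(Z_k)\|_F^2\leq4n(2n-1)\|A\|_F^4.
\end{equation}
In particular, $\grad f$ vanishes at every accumulation point of this sequence.
\end{Theorem}

We use two lemmas. The first one is~\cite[Lemma~4.4]{BK}, and it serves only to show that the algorithm cannot skip a whole cycle. As in that lemma and in~\cite[Lemma~3.1]{LUC}, which goes back to~\cite{IAV}, we select a largest entry of $Z^H\grad f(Z)$. The computation of the gradient is replaced by an invariance argument, as in~\cite[Remark~3.3]{ULC}.

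\begin{Lemma}\label{lemma:pivot}
At every $Z\in\Grp$ some pivot pair passes the test~\eqref{eq:test}.
\end{Lemma}

\begin{proof}
Put $X=Z^H\grad f(Z)$. We may assume that $X\neq0$, since otherwise all pairs pass. As $X$ is tangent to $\Grp$ at $I$, it is skew-Hermitian and commutes with $S$. By~\eqref{eq:diag}, the same is true of $\Delta=\diag(X)$. Hence $e^{t\Delta}$ is a diagonal matrix in $\Grp$, and $f(Ze^{t\Delta})$ does not depend on $t\in\mathbb{R}$. Now~\eqref{eq:grad} gives $0=\langle X,\Delta\rangle=\|\Delta\|_F^2$, so $X$ has zero diagonal.

Among the entries of $X$ of largest modulus take one, $x_{ij}$, with the smallest row index. The entries $x_{ij},x_{ji},x_{i'j'},x_{j'i'}$ have equal moduli, so $(i,j)\in\Piv$. Choose an admissible $\alpha$ for which $e^{-\imath\alpha}x_{ij}$ is real. This is possible also when $j=i'$, because $x_{ii'}=-x_{i'i}=\bar x_{ii'}$ for $S=J$, and $x_{ii'}=x_{i'i}=-\bar x_{ii'}$ for $S=F$.

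By~\eqref{eq:R}, $\dot R(i,j,0,\alpha)$ equals $E$ or $E+SES^H$, where $E=e^{-\imath\alpha}e_je_i^T-e^{\imath\alpha}e_ie_j^T$. Moreover, $\langle X,SES^H\rangle=\langle X,E\rangle=-2e^{-\imath\alpha}x_{ij}$. Since $X$ has at most $4n^2-2n$ nonzero entries,
$$|\langle X,\dot R(i,j,0,\alpha)\rangle|\geq2|x_{ij}|\geq\eta\|X\|_F.$$
This is~\eqref{eq:test}, because $Z$ is unitary.
\end{proof}

\begin{Lemma}\label{lemma:sinusoid}
Fix $Z\in\Grp$, $(i,j)\in\Piv$, and an admissible $\alpha$. The function $h(\phi)=f(ZR(i,j,\phi,\alpha))$ has period $\pi/2$ and satisfies
\begin{equation}\label{eq:identity}
h'(0)^2=16\,\bigl(\max h-h(0)\bigr)\bigl(h(0)-\min h\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Let $B=Z^HAZ$. A block~\eqref{eq:givens} with phase $\beta$ in rows and columns $p,q$ changes only two diagonal entries of $B$. Their new values $u,v$ satisfy
$$u+v=b_{pp}+b_{qq},\qquad u-v=(b_{pp}-b_{qq})\cos2\phi+(e^{-\imath\beta}b_{pq}+e^{\imath\beta}b_{qp})\sin2\phi.$$
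Thus $|u|^2+|v|^2=\frac12|u+v|^2+\frac12|u-v|^2$ is a constant plus a real quadratic form in $\cos2\phi$ and $\sin2\phi$. The same holds for $h$, since $R$ consists of one or two disjoint blocks with the same angle $\phi$. Therefore
$$h(\phi)=c+r\cos(4\phi-\theta)$$
for some real $c,\theta$ and $r\geq0$. Both sides of~\eqref{eq:identity} are equal to $16r^2\sin^2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By Lemma~\ref{lemma:pivot}, every cycle performs at least one rotation, so the sequence is infinite. Put $f_k=f(Z_k)$ and note that $0\leq f_k\leq\|A\|_F^2$.

Apply Lemma~\ref{lemma:sinusoid} to $Z_k$, the pivot pair of step $k$, and a phase with which this pair passed the test. Then $h(0)=f_k$ and $\min h\geq0$, while $\max h\leq f_{k+1}$ by the choice of the angles. By~\eqref{eq:grad}, the left-hand side of~\eqref{eq:test} is $|h'(0)|$. Hence
$$\eta^2\|\grad f(Z_k)\|_F^2\leq h'(0)^2\leq16(f_{k+1}-f_k)f_k\leq8(f_{k+1}^2-f_k^2).$$
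Summation over $k$ gives~\eqref{eq:sum}, since $8/\eta^2=4n(2n-1)$. Thus $\grad f(Z_k)\to0$, and by continuity $\grad f$ vanishes at every accumulation point.
\end{proof}

\begin{Remark}
In~\cite[Section~3.3]{BK} the angles are sought in $-\pi/4<\phi\leq\pi/4$ and, when the phase is free, $-\pi/2<\alpha\leq\pi/2$. This range contains a maximizer over all angles, because of the period $\pi/2$ and the relation $R(i,j,\phi,\alpha+\pi)=R(i,j,-\phi,\alpha)$. So Theorem~\ref{tm:main} covers that choice. Counting the skipped pairs as steps would only repeat each $Z_k$ finitely many times, which does not change the accumulation points.
\end{Remark}

\begin{Remark}
For every $K\geq1$, inequality~\eqref{eq:sum} gives the explicit rate
$$\min_{0\leq k<K}\|\grad f(Z_k)\|_F\leq2\sqrt{\frac{n(2n-1)}{K}}\;\|A\|_F^2.$$
Like~\cite[Theorem~4.1]{BK}, Theorem~\ref{tm:main} concerns the iteration with the test~\eqref{eq:test}. It does not assert that $(Z_k)$ has a single limit, or that the accumulation points are global maximizers of $f$.
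\end{Remark}

\end{document}
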